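# Submodular welfare with identical players: A threshold of 0.782 for bounded utility functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Maximum Submodular Welfare problem when all $n$ players have the same monotone submodular utility function. Feige and Vondrák [FOCS 2006] showed that it is NP-hard to beat the factor $275/276$ in this case, even if the function is constant on sets of more than 7 items, which makes demand queries easy.

We find the exact threshold when 7 is replaced by an arbitrary constant. It is an explicit number $\rho\approx 0.78197$. For every $\epsilon>0$ there is a $K$ such that a $(\rho+\epsilon)$-approximation is NP-hard for a common utility function that is constant on sets of size at least $K$. For every fixed $K$ and $\epsilon$, such instances have a polynomial time $(\rho-\epsilon)$-approximation. The hardness result also improves the factor $1-1/(2e)\approx 0.816$ known for general submodular players with demand queries.

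We also prove an unconditional bound. With $n\ge n_0(\epsilon)$ identical players and $m=ns$ items, where $s\ge C(\epsilon)\ln n$, a $(\rho+\epsilon)$-approximation needs $2^{\Omega(s)}$ demand queries. When $m=o(n^2)$, we achieve the factor $\rho-o(1)$ with polynomially many demand queries.

## 1 Introduction

**Allocation to identical players.** An instance of Maximum Submodular Welfare (*SMW*) has a set $I$ of $m$ items and $n$ players. Each player has a monotone submodular utility function $w_i$ with $w_i(\emptyset)=0$. We look for disjoint bundles $X_1,\dots,X_n$ of maximum welfare $\sum_i w_i(X_i)$. In this paper the players are *identical*, that is, $w_1=\dots=w_n=w$.

We consider two ways of presenting $w$.

- **Bounded utility functions.** We call $w$ *$K$-bounded* if $w(X)=w(I)$ whenever $|X|\ge K$. For constant $K$, such a function is given by a table of polynomial size.
- **Oracle access.** A *value query* returns $w(X)$ for a given $X$. A *demand query* names prices $p_j\ge0$ and returns a set maximizing $w(X)-\sum_{j\in X}p_j$, together with its value.

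For constant $K$, the table answers both kinds of queries in polynomial time. Hence hardness for bounded functions is also hardness in the presence of a demand oracle.

**Previous work.** With value queries only, the optimal factor for *SMW* is $1-1/e$ [13], and the lower bounds hold already for identical players [10, 11]. Feige and Vondrák [7, 8] discovered that demand queries allow a better factor. Wu and Liu [14] recently raised it to $0.64443$.

Hardness in the presence of demand queries was first proved in [7]. The second case of Theorem 12 there gives the factor $275/276$ for identical players with an 8-bounded function. We know of no later improvement stated for identical players. For players with different functions, the factor was lowered to $15/16$ by Chakrabarty and Goel [2] and to $1-1/(2e)$ by Dobzinski and Vondrák [4]. The bound of [4] also holds for polynomial communication. Communication arguments do not apply directly to identical players, since each of them knows the whole instance.

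The full version [8] of [7] has an example with integrality gap approximately $0.782$, in which the players have different utility functions. So this number has appeared before, as a limitation of one linear program on general instances.

**Our results.** Let $\tau\approx0.29195$ be the root in $(0,1)$ of
$$\sum_{k\ge1}\frac{e^{-k\tau}}{k^2}=(1-\tau)\sum_{k\ge1}\frac{e^{-k\tau}}{k},\qquad\text{and let}\qquad \rho=1-\tau e^{-\tau}\approx0.78197 .$$
We prove the following for identical players.

1. For every $\epsilon>0$ there is a $K$ such that a $(\rho+\epsilon)$-approximation is NP-hard for $K$-bounded functions (Theorem 10).
2. For large $n$, and $m=ns$ items with $s\ge C(\epsilon)\ln n$, a $(\rho+\epsilon)$-approximation requires $2^{\Omega(s)}$ demand or value queries (Theorem 11).
3. For fixed $K$ and $\epsilon$, there is a deterministic polynomial time $(\rho-\epsilon)$-approximation for $K$-bounded functions. With a demand oracle, there is a randomized $(\rho-o(1))$-approximation if $K=o(n)$ or if $m=o(n^2)$ (Corollary 4).

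Thus, if $P\neq NP$, the factor $275/276$ can be lowered arbitrarily close to $\rho$ using bounded functions, and no further. Our algorithm needs one of the restrictions in item 3. We do not determine the optimal factor for unbounded functions on arbitrarily many items. It lies between $0.64443$ and $\rho$.

**Rounding by load balancing.** Identical players can all sample from one distribution, and any sample can go to any player. We draw many more than $n$ sets. The part of set number $tn$ that is still unclaimed closes about an $e^{-t}$ fraction of the distance between its owner's utility and her fractional share. After taking logarithms, distributing these parts becomes a scheduling problem, and $\rho$ is its value.

**Hardness of approximation.** Both lower bounds use a submodular function that has a peak at each set of an almost disjoint family. The closest earlier construction is the multi-peak function of [4], in which a bundle benefits from at most one peak. To match the algorithm, we let a bundle combine parts of several peaks, in a product form that follows the gap example of [8]. Overlaps between the peaks then destroy submodularity, and we restore it with a small concave term on the intersections. For the query bound, we use the fact that each answer depends on only a constant number of peaks.

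## 2 The Configuration LP

We use the standard relaxation
$$LP=\max\Big\{\sum_{i,S}x_{i,S}\,w(S)\ :\ \sum_i\sum_{S\ni j}x_{i,S}\le1\ \ \forall j,\quad \sum_S x_{i,S}\le1\ \ \forall i,\quad x\ge0\Big\}.$$
Its value is at least the optimal welfare. Given a demand oracle, an optimal solution of polynomial support can be found in polynomial time [3]. We write $a_+=\max\{a,0\}$.

### 2.1 The constant $\rho$

For $t>0$, let
$$\ell(t)=-\ln(1-e^{-t})=\sum_{k\ge1}\frac{e^{-kt}}{k},\qquad \Lambda(t)=\int_t^\infty\ell(y)\,dy=\sum_{k\ge1}\frac{e^{-kt}}{k^2}.$$
The ratio $\Lambda(t)/\ell(t)$ is the mean of $1/k$ under weights proportional to $e^{-kt}/k$. Its derivative is $-\mathrm{Cov}(k,1/k)>0$, and it tends to $0$ as $t\to0$. Hence $t+\Lambda(t)/\ell(t)=1$ has a unique root $\tau\in(0,1)$, and
$$\Lambda(t)\ge(1-\tau)\,\ell(t)\quad\text{for } t\ge\tau,\ \text{ with equality at } t=\tau. \tag{1}$$
Set $\lambda=1-e^{-\tau}$ and $L=\ell(\tau)=\ln(1/\lambda)$. Then
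$$\rho=\lambda+(1-\tau)(1-\lambda). \tag{2}$$

### 2.2 The Load Balancing Algorithm

Let $n\ge2$, and let $x$ be a feasible fractional solution. Define a distribution $\mu$ by $\mu(S)=\sum_i x_{i,S}/(n+1)$ for $S\neq\emptyset$, with the remaining probability on $\emptyset$. Each item lies in a sample from $\mu$ with probability at most $1/(n+1)$. Let $V=\mathbb E_{S\sim\mu}[w(S)]$, so the value of $x$ is $(n+1)V$.

The algorithm has a parameter $T\ge1$. Put $M=\lceil Tn\rceil$, $n_1=\lceil\tau n\rceil$ and $n_2=n-n_1$.

**The Load Balancing Algorithm.**

- Sample $S_1,\dots,S_M$ independently from $\mu$. *Piece* $r$ is $P_r=S_r\setminus(S_1\cup\dots\cup S_{r-1})$.
- Give piece $r$ the *length* $\ell_r=\ell(r/n)$. The *load* of a player is the total length of her pieces.
- For $r\le n_1$, allocate $P_r$ to player $r$.
- For $r=n_1+1,\dots,M$ in turn, allocate $P_r$ to the least loaded of the other $n_2$ players, breaking ties by index.

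The owner of piece $r$ does not depend on the samples. We first bound what a new piece adds to a bundle. The difficulty is that the bundle and the piece are correlated, since the same earlier samples remove items from both.

**Lemma 1.** *Suppose that all sets in the support of $\mu$ have at most $K$ items. Let $J\subseteq[r-1]$ be fixed, $|J|=k$, and let $X=\bigcup_{i\in J}P_i$. Then*
$$\mathbb E[w(X\cup P_r)-w(X)]\ \ge\ e^{-r/n}\Big(V-\mathbb E[w(X)]-\frac kn\Big(1+\frac{rK}{n}\Big)V\Big).$$

*Proof.* We divide value among the items as in [7, Definition 2]. Identify $I$ with $[m]$, and for $Y\subseteq I$ let
$$\sigma_j(Y)=\mathbb E_{S\sim\mu}\big[w(Y\cup(S\cap[j]))-w(Y\cup(S\cap[j-1]))\big].$$
This is nonnegative and nonincreasing in $Y$. Telescoping gives
$$\sum_j\sigma_j(\emptyset)=V,\qquad \sum_j\sigma_j(Y)\ge V-w(Y). \tag{3}$$

Let $A=I\setminus(S_1\cup\dots\cup S_{r-1})$. Then $P_r=S_r\cap A$, and $S_r$ is independent of $(X,A)$. By submodularity, the expected gain given $(X,A)$ is at least $\sum_{j\in A}\sigma_j(X)$. Also, $\Pr[j\in A]\ge(1+1/n)^{-r}\ge e^{-r/n}$. Therefore
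$$\mathbb E[w(X\cup P_r)-w(X)]\ge e^{-r/n}\sum_j\mathbb E[\sigma_j(X)\mid j\in A]. \tag{4}$$

Fix $j$. Replace each of $S_1,\dots,S_{r-1}$ that contains $j$ by a fresh sample conditioned on avoiding $j$. The new sequence has the law of the old one conditioned on $j\in A$. Let $X'$ be the union of its pieces with indices in $J$. Consider two bad events.

- Some $S_i$ with $i\in J$ contains $j$. This has probability at most $k/n$.
- Some $S_{i'}$ with $i'\in[r-1]\setminus J$ contains $j$ and meets some $S_i$ with $i\in J$. Given $S_{i'}$, the set $S_i$ meets it with probability at most $K/n$. So this event has probability at most $rkK/n^2$.

If neither event occurs, the sets $S_i$ with $i\in J$ are unchanged, and they are disjoint from all the sets that were replaced. Their pieces can only shrink. Hence $X'\subseteq X$ and $\sigma_j(X')\ge\sigma_j(X)$. In every case we have $\sigma_j(X')\ge0\ge\sigma_j(X)-\sigma_j(\emptyset)$. It follows that
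$$\mathbb E[\sigma_j(X)\mid j\in A]\ge\mathbb E[\sigma_j(X)]-\frac kn\Big(1+\frac{rK}n\Big)\sigma_j(\emptyset).$$
Substitute this into (4) and apply (3). ∎

The next lemma is a list scheduling argument in the style of Graham [9]. In this section, the constants in $O(\cdot)$ are absolute.

**Lemma 2.** *The final loads $L_1,\dots,L_n$ satisfy $L_i=O(1)$ for $i>n_1$, and*
$$\sum_{i=1}^n(1-e^{-L_i})\ge\rho n-O(1+ne^{-T}).$$

*Proof.* Let $L^*=\frac1{n_2}\sum_{r=n_1+1}^{\infty}\ell_r$. Since $\ell$ is decreasing, the sum lies between $n\Lambda(\tau)-2L$ and $n\Lambda(\tau)$. So (1) gives $L^*=L+O(1/n)$.

Just before piece $r>n_1$ is allocated, the average load of the last $n_2$ players is $L^*-\frac1{n_2}\sum_{r'\ge r}\ell_{r'}$. By (1),
$$\sum_{r'\ge r}\ell_{r'}\ge n\Lambda(r/n)\ge(1-\tau)n\,\ell_r\ge n_2\,\ell_r .$$
So the least load is at most $L^*-\ell_r$, and none of these players ever exceeds load $L^*$.

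At the end, $\sum_{i>n_1}(L^*-L_i)=\sum_{r>M}\ell_r\le n\Lambda(T)=O(ne^{-T})$. The function $1-e^{-y}$ is 1-Lipschitz for $y\ge0$, so
$$\sum_{i>n_1}(1-e^{-L_i})\ge n_2(1-e^{-L^*})-O(ne^{-T})\ge(1-\tau)(1-\lambda)n-O(1+ne^{-T}).$$
The first $n_1$ players contribute $\sum_{r\le n_1}e^{-r/n}\ge\lambda n-1$. The lemma follows from (2). ∎

**Note.** It suffices to compare loads with precision $1/n$. The bound on each load becomes $L^*+O(1/n)$, and the conclusion is unchanged.

**Theorem 3.** *Consider $n$ identical players and a fractional solution supported on sets of at most $K$ items. The Load Balancing Algorithm recovers in expectation a fraction at least $\rho-O(e^{-T}+T^2K/n)$ of its value.*

*Proof.* Let $k_r$ be the number of earlier pieces held by the owner of piece $r$, and put
$$\zeta_r=e^{-r/n}\,\frac{k_r}{n}\Big(1+\frac{rK}{n}\Big).$$
Call $D=V-\mathbb E[w(X)]$ the deficit of a player with bundle $X$. It starts at $V$. By Lemma 1, receiving piece $r$ changes it to at most $e^{-\ell_r}D+\zeta_rV$. By induction over each player's pieces, the expected welfare is at least
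$$V\Big(\sum_i(1-e^{-L_i})-\sum_r\zeta_r\Big).$$

For $r\le n_1$ we have $k_r=0$. For $r>n_1$, earlier pieces are longer than piece $r$, so $k_re^{-r/n}\le k_r\ell_r=O(1)$ by Lemma 2. Hence $\sum_r\zeta_r=O(T^2K)$. Now apply Lemma 2, and recall that the fractional value is $(n+1)V$. ∎

### 2.3 Fractional solutions with small sets

**Corollary 4.** *Consider SMW with identical players.*

1. *For fixed $K$ and $\epsilon>0$, there is a deterministic polynomial time $(\rho-\epsilon)$-approximation for $K$-bounded functions.*
2. *Suppose that $w$ is $K$-bounded for a given $K=o(n)$, or that $m=o(n^2)$. Then, with a demand oracle, expected welfare $(\rho-o(1))\,LP$ can be achieved in polynomial time.*

*Proof.* We start with part 2. If $w$ is $K$-bounded, shrink each set of the LP solution to at most $K$ items without changing its value. Apply Theorem 3 with $T=\max\{1,\ln(n/K)\}$.

If $m=o(n^2)$, let $K=\lceil\sqrt m\,\rceil$ and $y_S=\sum_ix_{i,S}$. Split each $S$ into $\lceil|S|/K\rceil$ parts of size at most $K$, and give each part the weight $y_S$. By subadditivity the value does not decrease, and the weight on each item is unchanged. Since $\sum_Sy_S|S|\le m$, the total weight is now at most $n+\sqrt m$. Scale it by $n/(n+\sqrt m)=1-o(1)$, share it equally among the players, and proceed as before.

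For part 1, the LP needs only sets of size at most $K$, so it has polynomial size. Choose a constant $T$, and then a constant $n_0$, so that the error in Theorem 3 is at most $\epsilon$ for $n\ge n_0$. If $n<n_0$, try all allocations with at most $K$ items per player.

For $n\ge n_0$, fix $S_1,S_2,\dots$ by the method of conditional expectations. Each player owns $O(e^T)$ pieces by Lemma 2. To compute her conditional expected utility, enumerate the polynomially many choices for her own samples. Their union has $O(Ke^T)$ items. Each of these items is either unclaimed, claimed by her, or claimed by someone else. This gives a constant number of joint states, and their distribution can be updated sample by sample in polynomial time. ∎

## 3 A utility function with interacting peaks

Fix a small $\epsilon>0$. Our lower bounds start from set families of the following kind.

**Definition 5.** *Let $|I|=ns$ with $s\ge2$. A family $\mathcal F$ of $s$-element subsets of $I$ is* $\eta$-separated *if any two of its sets share at most $\eta s$ items. It is* $\epsilon$-thin *if, for every $k$, any $k$ of its sets cover at most a $1-e^{-k/n}+\epsilon$ fraction of $I$.*

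Thinness needs to be checked only for $k\le Tn$, where from now on $T=\ln(1/\epsilon)$.

Suppose that a bundle holds fractions $\alpha_1,\alpha_2,\dots$ of a few sets of $\mathcal F$, and $\beta s$ other items. We want its value to be close to $1-e^{-\beta}\prod_k(1-\alpha_k)$. Let
$$h(\alpha)=-\ln(1-\alpha)-\alpha,\qquad h(1)=\infty.$$
The desired value is then $1-\exp(-z-\sum_kh(\alpha_k))$, where $zs$ is the size of the bundle.

### 3.1 The construction

Choose $\delta\in(0,\epsilon/3]$ so small that $B=\ln(1/(3\delta))$ satisfies $B\ge1/\lambda$ and $\delta(B+1)\le\epsilon$. Let $R=\lceil(B+2)/\delta\rceil$. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. For $\alpha\in[0,1]$, define
$$\xi(\alpha)=\int_0^\alpha\theta(y-\delta)\,dy,\qquad b(\alpha)=\int_0^\alpha\frac{\xi(y)}{1-\xi(y)}\,dy .$$
We have $0\le\xi'\le1$ and $(\alpha-3\delta)_+\le\xi(\alpha)\le(\alpha-2\delta)_+$. Also, $h'(\alpha)=\alpha/(1-\alpha)$. Hence $b$ is smooth, vanishes on $[0,2\delta]$, and satisfies
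$$b'\ge0,\qquad b''\le(1+b')^2,\qquad h((\alpha-3\delta)_+)\le b(\alpha)\le h((\alpha-2\delta)_+). \tag{5}$$

Let $\eta\le1/R^2$ be a positive constant to be fixed below, and let $\mathcal F$ be $\eta$-separated. For $x\in[0,1]^I$ and $A\subseteq I$, write $x(A)=\frac1s\sum_{j\in A}x_j$. Define
$$\Gamma(x)=\sum_{\{S,S'\}}\theta(x(S))\,\theta(x(S'))\,\big(\eta^2-x(S\cap S')^2\big),$$
where the sum is over unordered pairs of distinct sets of $\mathcal F$. Then set
$$\varphi(x)=(1+\delta)\,x(I)+\sum_{S\in\mathcal F}b(x(S))+\Gamma(x),\qquad w_{\mathcal F}(X)=\min\big\{1-3\delta,\ 1-e^{-\varphi(\mathbf 1_X)}\big\}.$$
The term $\Gamma$ hardly affects the values. It is there to preserve submodularity for pairs of items that lie in several common peaks.

**Lemma 6.** *There is an $\eta>0$, depending only on $\epsilon$, such that the following hold for every $\eta$-separated family $\mathcal F$.*

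1. *$w_{\mathcal F}$ is monotone, submodular and $\lceil Bs\rceil$-bounded, and $w_{\mathcal F}(\emptyset)=0$.*
2. *$w_{\mathcal F}(S)=1-3\delta\ge1-\epsilon$ for every $S\in\mathcal F$.*
3. *If $\mathcal G\subseteq\mathcal F$ then $w_{\mathcal G}\le w_{\mathcal F}$. Every $X$ has a* witness*: a subfamily $\mathcal G$ of at most $R$ sets with $w_{\mathcal G}(X)=w_{\mathcal F}(X)$.*

*Proof.* Every term of $\varphi$ is nonnegative, and $\varphi(0)=0$. So $w_{\mathcal G}\le w_{\mathcal F}$ for $\mathcal G\subseteq\mathcal F$. It also follows that $w_{\mathcal F}(X)=1-3\delta$ whenever $|X|\ge Bs$, even if $\mathcal F$ is empty. For $S\in\mathcal F$, (5) gives $\varphi(\mathbf 1_S)\ge1+h(1-3\delta)\ge B$, which proves part 2.

Call $S\in\mathcal F$ *active* at $x$ if $x(S)>\delta$. If $R$ sets are active, then
$$x(I)>R\delta-\binom R2\eta>B+1 .$$
So fewer than $R$ sets are active at any point with $x(I)\le B+1$. A term of $\varphi$ that involves an inactive set vanishes at $x$, as do all its derivatives. For $|X|<Bs$ the active sets therefore form a witness, and for larger $X$ the empty family does. This proves part 3.

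It remains to prove monotonicity and submodularity. As in [4, 11], we do this through partial derivatives. Write $\partial_j=s\,\partial/\partial x_j$, and consider a point with $x(I)\le B+1$. At most $R^2$ terms of $\Gamma$ matter, and in each of them $0\le x(S\cap S')\le\eta$. Hence
$$\partial_j\Gamma=O(\eta),\qquad \partial_j\partial_k\Gamma=-2\sum_{\{S,S'\}:\ j,k\in S\cap S'}\theta(x(S))\,\theta(x(S'))+O(\eta),$$
with constants that depend only on $R$ and $\theta$. Fix $\eta$ so that both error terms are at most $\delta/2$ in absolute value.

Take two items $j\ne k$. Let $\mathcal C$ consist of the sets $S\in\mathcal F$ that contain both and have $x(S)>2\delta$. Put $r=|\mathcal C|$ and $Y=\sum_{S\in\mathcal C}b'(x(S))$. Then
$$\partial_j\varphi,\ \partial_k\varphi\ \ge\ 1+Y+\delta/2 .$$
Each pair in $\mathcal C$ contributes $-2$ to $\partial_j\partial_k\Gamma$. By (5),
$$\begin{aligned}\partial_j\partial_k\varphi&\le\sum_{S\in\mathcal C}\big(1+b'(x(S))\big)^2-r(r-1)+\delta/2\\ &\le r+2Y+Y^2-r(r-1)+\delta/2\\ &=(1+Y)^2-(r-1)^2+\delta/2\ \le\ \partial_j\varphi\cdot\partial_k\varphi .\end{aligned}$$
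Thus, on the region $x(I)\le B+1$, the function $G=1-e^{-\varphi}$ satisfies
$$\partial_jG\ge0,\qquad \partial_j\partial_kG=e^{-\varphi}\big(\partial_j\partial_k\varphi-\partial_j\varphi\,\partial_k\varphi\big)\le0 .$$

It suffices to check monotonicity and submodularity on quadruples $X$, $X\cup\{j\}$, $X\cup\{k\}$, $X\cup\{j,k\}$. If $|X|\ge Bs$, the four values are equal. Otherwise the square that they span lies in the region above. By integration, $G$ is monotone and submodular on its corners. Taking the minimum with a constant preserves both properties. ∎

For the rest of the paper, $\eta$ is the constant from Lemma 6.

### 3.2 Thin families

**Lemma 7.** *Let $\mathcal F$ be $\eta$-separated and $\epsilon$-thin. Every allocation to $n$ players with utility function $w_{\mathcal F}$ has welfare at most $(\rho+2\epsilon)n$.*

*Proof.* We bound the value of a bundle by a fixed amount, plus a price per item, plus a premium for each peak it uses. Let $c=1-\lambda-\lambda L\ge0$, and define
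$$\chi(\alpha)=\int_0^{1-\lambda}(\alpha-y)_+\,\frac{\lambda\,dy}{(1-y)^2}. \tag{6}$$
The measure in (6) has total mass $1-\lambda$. The function $\chi$ is nonnegative and convex with $\chi(0)=0$, so it is superadditive. Integration gives
$$\chi(\alpha)=\lambda h(\alpha)\ \text{ for }\alpha\le1-\lambda,\qquad \chi(\alpha)=(1-\lambda)\alpha-c\ \text{ for }\alpha\ge1-\lambda. \tag{7}$$

We claim that for $\alpha_1,\dots,\alpha_r\in[0,1]$ and $z\ge\sum_k\alpha_k$,
$$1-\exp\Big(-z-\sum_kh(\alpha_k)\Big)\le c+\lambda z+\sum_k\chi(\alpha_k). \tag{8}$$
If all $\alpha_k\le1-\lambda$, this follows from (7) and the inequality $1-e^{-y}\le c+\lambda y$, whose right side is the tangent at $y=L$. Otherwise, say $\alpha_1>1-\lambda$. With $\beta=z-\sum_k\alpha_k$, the left side of (8) is
$$1-e^{-\beta}\prod_k(1-\alpha_k)\le\alpha_1+(1-\alpha_1)(z-\alpha_1)\le\alpha_1+\lambda(z-\alpha_1)=c+\lambda z+\chi(\alpha_1).$$
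This proves (8).

Now take an allocation $X_1,\dots,X_n$, and let $z_i=|X_i|/s$. Suppose that $z_i<B$. For a set $S$ active at $\mathbf 1_{X_i}$, let $\alpha_{i,S}\,s$ be the number of items of $X_i$ that lie in $S$ and in no other active set. For inactive $S$, let $\alpha_{i,S}=0$.

In both cases $\alpha_{i,S}\ge|X_i\cap S|/s-\delta$, because $R\eta\le\delta$. So (5) gives $b(|X_i\cap S|/s)\le h(\alpha_{i,S})$. Moreover,
$$\delta z_i+\Gamma(\mathbf 1_{X_i})\le\delta B+R^2\eta^2\le\epsilon .$$
By (8),
$$w_{\mathcal F}(X_i)\le c+\lambda z_i+\sum_S\chi(\alpha_{i,S})+\epsilon. \tag{9}$$
If $z_i\ge B$, set all $\alpha_{i,S}=0$. Then (9) holds because $\lambda B\ge1$.

Let $a_S=\sum_i\alpha_{i,S}\le1$. Summing (9) and using superadditivity, the welfare is at most
$$(c+\lambda+\epsilon)n+\sum_S\chi(a_S).$$
The numbers $a_Ss$ are the sizes of disjoint subsets of the respective sets $S$. Fix $y>0$, and let $k$ be the number of sets with $a_S>y$. By thinness,
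$$\sum_S(a_S-y)_+\le n(1-e^{-k/n}+\epsilon)-ky\le n\int_0^\infty(e^{-t}-y)_+\,dt+\epsilon n .$$
Integrating against the measure in (6) gives
$$\sum_S\chi(a_S)\le n\int_0^\infty\chi(e^{-t})\,dt+\epsilon n .$$
Finally, by (7), (1) and (2),
$$\begin{aligned}c+\int_0^\infty\big(\lambda e^{-t}+\chi(e^{-t})\big)\,dt&=c+\int_0^\tau(e^{-t}-c)\,dt+\lambda\Lambda(\tau)\\&=\lambda+(1-\tau)(c+\lambda L)=\rho .\end{aligned}$$
Since $\int_0^\infty\lambda e^{-t}\,dt=\lambda$, the welfare is at most $(\rho+2\epsilon)n$. ∎

### 3.3 Integrality gaps

**Corollary 8.** *For every $\epsilon>0$ there are instances with identical players whose optimal welfare is at most $(\rho+O(\epsilon))\,LP$. They exist for arbitrarily large $n$, with $m=O_\epsilon(n)$ items and an $O_\epsilon(1)$-bounded utility function.*

*Proof.* Let the items be the $d$-element subsets of $[dn]$. For $v\in[dn]$, let $S_v$ consist of the items that contain $v$. Then $|S_v|=m/n$, and two such sets share a fraction $(d-1)/(dn-1)\le1/n$ of their items.

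Any $k$ of these sets miss a fraction $\prod_{i=0}^{k-1}(1-d/(dn-i))$ of the items, which tends to $(1-1/n)^k$ as $d\to\infty$. Choosing $n$ large and then $d$ large makes the family $\eta$-separated and $\epsilon$-thin. A disjoint union of copies, with $n$ players per copy, keeps both properties. For thinness this follows from the concavity of $1-e^{-t}$.

Let every player use the uniform distribution on the family. This is a feasible fractional solution of value at least $1-\epsilon$ per player. Compare with Lemma 7. ∎

## 4 Hardness of approximation

### 4.1 Bounded utility functions

We need a form of Feige's hardness result for Max $k$-cover [5]. Closely related forms appear in [4, 6]. We include a proof because we need small intersections together with a bound on unions of more than $n$ sets.

**Lemma 9.** *For all $\epsilon,\eta>0$ there is an $s$ for which the following is NP-hard. Given an $\eta$-separated family of $s$-element sets on $ns$ items, distinguish the case where $n$ of its sets partition the items from the case where it is $\epsilon$-thin.*

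*Proof.* We use the hardness of Label Cover [1, 12], in the regular form obtained from 3SAT-5 [5]:

*For every $\gamma>0$ the following is NP-hard. The input is a biregular bipartite graph on $U\cup W$, with a map $\pi_{uv}:\Sigma_U\to\Sigma_W$ for each edge $uv$. The degrees $d_U,d_W$ and the alphabets depend only on $\gamma$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a $\gamma$ fraction.*

Let $q\ge2$ be a constant. The items are the tuples $(v,u_1,\dots,u_q,f)$, where $v\in W$, each $u_r$ is a neighbor of $v$, and $f:\Sigma_W\to[q]$. For $u\in U$ and $a\in\Sigma_U$, the set $S_{u,a}$ contains such an item if $u$ is a neighbor of $v$ and $u=u_r$ for $r=f(\pi_{uv}(a))$.

Every set has size $s_0=d_U\,d_W^{\,q-1}q^{|\Sigma_W|}$, and there are $ns_0$ items, where $n=|U|$. Each item lies in at most $\Delta=q|\Sigma_U|$ sets. If a labeling $\sigma$ satisfies all edges, the sets $S_{u,\sigma(u)}$ partition the items. Indeed, an item belongs only to the one with $u=u_{f(\sigma(v))}$.

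Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. Choose $tn$ sets with $t\le T$, and let $A_u$ be the list of labels $a$ for which $S_{u,a}$ is chosen. In a uniformly random item, each $u_r$ is uniform in $U$. The item is uncovered exactly when, for every $r$, the function $f$ avoids the value $r$ on $A'_r=\pi_{u_rv}(A_{u_r})$. If $A'_1,\dots,A'_q$ are pairwise disjoint, this has probability at least $(1-1/q)^{\sum_r|A_{u_r}|}$ over $f$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/q)^{qt}-\Pr[A'_1,\dots,A'_q\text{ are not pairwise disjoint}].$$

For any $H$, the probability that some $A_{u_r}$ has more than $H$ labels is at most $qT/H$. For $r\ne r'$, let $p$ be the probability that $|A_{u_r}|,|A_{u_{r'}}|\le H$ and $A'_r\cap A'_{r'}\neq\emptyset$.

To bound $p$, label each $u$ by a random member of its list. Label each $v$ by projecting a random member of the list of a random neighbor. Use arbitrary labels where a list is empty. In expectation this satisfies at least a $p/H^2$ fraction of the edges, so $p\le\gamma H^2$. The uncovered fraction is therefore at least
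$$(1-1/q)^{qt}-qT/H-q^2\gamma H^2 .$$
Choosing $q$, then $H$, then $\gamma$ makes this at least $e^{-t}-\epsilon$ for all $t\le T$. So the family is $\epsilon$-thin.

It remains to make the intersections small. Let $g=\lceil1/\eta\rceil$. For each item $j$, give the sets containing it distinct numbers $\iota_j(S)\in[\Delta]$. The new items are the pairs $(j,y)$ with $y\in[g]^\Delta$. Each set $S$ is replaced by the $g$ copies
$$S^{i}=\{(j,y):\ j\in S,\ y_{\iota_j(S)}=i\},\qquad i\in[g].$$
These have size $s=s_0g^{\Delta-1}$, and $n$ becomes $gn$. Copies of the same set are disjoint, and copies of different sets share at most $s/g$ items. A partition lifts to a partition by taking all copies of its sets.

Finally, consider $k$ new sets that include a fraction $p_S$ of the copies of each $S$. Let $\mathcal G$ contain each old set $S$ independently with probability $p_S$. The fraction of new items covered equals the expected fraction of old items covered by $\mathcal G$. If the old family is $\epsilon$-thin, this is at most
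$$\mathbb E\big[1-e^{-|\mathcal G|/n}\big]+\epsilon\le1-e^{-k/(gn)}+\epsilon .$$
So the new family is $\epsilon$-thin as well. ∎

**Theorem 10.** *For every $\epsilon>0$ there is a constant $K$ such that it is NP-hard to approximate SMW within $\rho+\epsilon$, even when all players have the same $K$-bounded utility function, given by a table.*

*Proof.* Take $\eta$ from Lemma 6 and a family $\mathcal F$ from Lemma 9. Give all $n$ players the function $w_{\mathcal F}$, which is $K$-bounded for $K=\lceil Bs\rceil$. If $\mathcal F$ contains a partition, the optimum is at least $(1-\epsilon)n$. If $\mathcal F$ is $\epsilon$-thin, the optimum is at most $(\rho+2\epsilon)n$ by Lemma 7.

To obtain a rational table, first add $\epsilon\big(1-(1-|X|/K)_+^2\big)$ to $w_{\mathcal F}(X)$. For $|X|<K$, the monotonicity inequalities for adding one item to $X$, and the submodularity inequalities for adding two, now have slack at least $\epsilon/K^2$. Round the values with error at most $\epsilon/(4K^2)$, keeping the value $0$ on $\emptyset$ and one common value on all sets of size at least $K$.

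The result is monotone, submodular and $K$-bounded, and it differs from $w_{\mathcal F}$ by at most $2\epsilon$. Each entry depends only on how a set of at most $K$ items meets its fewer than $R$ active sets. So the table can be written in polynomial time. The ratio between the two cases is $\rho+O(\epsilon)$, and rescaling $\epsilon$ completes the proof. ∎

Theorem 10 and Corollary 4(1) together show that $\rho$ is the threshold for bounded functions.

### 4.2 Demand queries

We let the demand oracle break ties according to a fixed order on the subsets of $I$.

**Theorem 11.** *For every $\epsilon>0$ there are constants $\kappa,C,n_0>0$ such that the following holds for all $n\ge n_0$ and $s\ge C\ln n$. Any randomized algorithm that achieves the factor $\rho+\epsilon$ in expectation, for $n$ identical players and $ns$ items, needs more than $e^{\kappa s}$ demand or value queries. This holds even for $O_\epsilon(s)$-bounded functions.*

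*Proof.* We hide a partition among decoys, each of which looks like $R$ of its parts.

*The instance.* Arrange the items in $s$ rows of length $n$. As in [4], a *random partition* distributes every row among $n$ numbered parts by an independent uniform bijection. A *group* consists of the first $R$ parts of a random partition. Let $\mathcal F_0$ be the union of $N=\lceil e^{2\kappa s}\rceil$ independent groups. Let $\mathcal P$ be a further independent random partition, and let $\mathcal F=\mathcal F_0\cup\mathcal P$. We take
$$\kappa=\min\{\eta^2/24,\ \epsilon^2/(12RT^2)\},$$
and then take $n_0$ and $C$ sufficiently large. In particular, $NR+n\le e^{3\kappa s}$.

Two sets from the same partition are disjoint. For any other pair, the size of the intersection is binomial with parameters $s$ and $1/n\le\eta/2$. By Hoeffding's inequality, $\mathcal F$ fails to be $\eta$-separated with probability at most
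$$e^{6\kappa s}\,e^{-\eta^2s/2}\le\epsilon/3 .$$

Next, fix the indices of $k$ sets of $\mathcal F_0$, where $1\le k\le Tn$, and suppose that $k_\nu\le R$ of them come from group $\nu$. An item is uncovered with probability
$$\prod_\nu(1-k_\nu/n)\ge e^{-k/(n-R)}\ge e^{-k/n}-\epsilon/2 .$$
The bijection of group $\nu$ in one row affects the number of covered items by at most $k_\nu$. The squares of these bounds sum to at most $sRk$. By McDiarmid's inequality, these $k$ sets violate thinness with probability at most $e^{-\epsilon^2ns/(2RT)}$. There are at most $e^{3\kappa sTn}$ choices of indices. So $\mathcal F_0$ fails to be $\epsilon$-thin with probability at most $\epsilon/3$.

*Few groups affect the answers.* Fix a deterministic algorithm that makes at most $e^{\kappa s}$ queries. Let it also query the values of the $n$ bundles that it outputs, for a total of at most $Q=e^{\kappa s}+n$ queries. Suppose that $\mathcal H$ is an $\eta$-separated union of groups. Call a group *pivotal* in $\mathcal H$ if deleting it changes the transcript of the algorithm on $w_{\mathcal H}$.

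We claim that at most $QR$ groups are pivotal. For each query in the run on $w_{\mathcal H}$, take the set $X$ that is named or returned, and choose a witness for $X$ by Lemma 6(3). Delete a group that contains no set from any of these witnesses. The value of each such $X$ is unchanged, and no other value increases. So a returned set remains the first maximizer for its prices. By induction over the queries, the transcript is unchanged. This proves the claim.

For $J\subseteq[n]$ with $|J|=R$, let $\mathcal P_J$ consist of the parts of $\mathcal P$ with numbers in $J$. The family $\mathcal F_0\cup\mathcal P_J$ is a union of $N+1$ independent, identically distributed groups. By symmetry, the probability that it is $\eta$-separated and $\mathcal P_J$ is pivotal in it is at most $QR/(N+1)$. The sum of these probabilities over all $J$ is at most
$$n^R\,(n+1)\,R\,e^{-\kappa s}\le\epsilon/3 .$$

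*The partition stays hidden.* With probability at least $1-\epsilon$, the family $\mathcal F$ is $\eta$-separated, $\mathcal F_0$ is $\epsilon$-thin, and no $\mathcal P_J$ is pivotal in $\mathcal F_0\cup\mathcal P_J$. In that case every function $w_{\mathcal F_0\cup\mathcal P_J}$ produces the same transcript as $w_{\mathcal F_0}$. By Lemma 6(3),
$$w_{\mathcal F}(X)=\max_J\,w_{\mathcal F_0\cup\mathcal P_J}(X)\qquad\text{for all }X .$$
If several functions give the same answer to a query, including the value, then so does their pointwise maximum. Hence $w_{\mathcal F}$ also produces this transcript. On $w_{\mathcal F}$ the algorithm outputs the same bundles, with the same values, as on $w_{\mathcal F_0}$. By Lemma 7, their welfare is at most $(\rho+2\epsilon)n$.

Now condition on $\mathcal F$ being $\eta$-separated. This gives a distribution on valid instances that does not depend on the algorithm. Each instance has optimum at least $(1-\epsilon)n$, because $\mathcal F$ contains $\mathcal P$. Every deterministic algorithm with at most $e^{\kappa s}$ queries has expected welfare at most $(\rho+3\epsilon)n$ on this distribution. By averaging over the random choices, the same holds for randomized algorithms. Rescaling $\epsilon$ completes the proof. ∎

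**Remark.** If $s/\ln n\to\infty$ and $s=o(n)$, then Theorem 11 and Corollary 4(2) both apply. In this range, $\rho$ is the optimal factor achievable with polynomially many demand queries for identical players. This statement assumes no bound on the utility function and no complexity conjecture.
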